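\documentclass[10pt]{amsart}

\usepackage{amssymb, amsmath}
\usepackage[colorlinks,linkcolor={blue},citecolor={blue},urlcolor={red}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The Burkholder and Tomaszewski bounds]{A note on the Burkholder and Tomaszewski bounds in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


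\begin{abstract}
In a Hilbert space, the norm of a Rademacher sum is at most its root mean square with probability bounded away from zero, and the same is true with ``at least''. We study the real Banach spaces in which one of these two bounds holds with some positive constant. Such a space is shown to be superreflexive and of type $2$, and its best cotype is attained and is an even integer. For $1\leq p<\infty$, either bound holds in $\ell_p(E)$ exactly when the $p$-th power of the norm of $E$ is a polynomial. A space with a symmetric basis can be renormed to satisfy either bound exactly when it is isomorphic to $\ell_{2k}$ for some integer $k\geq1$.
\end{abstract}

\maketitle

\section{Introduction}

This note is about the probability that the norm of a Rademacher sum falls on a given side of its root mean square. For a real Banach space $X\neq\{0\}$ put
\[
\tau(X)=\inf \P\big(\|S\|\leq (\E\|S\|^2)^{\frac12}\big),\qquad
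\beta(X)=\inf \P\big(\|S\|\geq (\E\|S\|^2)^{\frac12}\big).
\]
The infima run over all finite sums $S=\sum_i r_ix_i$, where $x_i\in X$ and $(r_i)$ is a Rademacher sequence. Burkholder \cite{Bu} proved that $\beta(\R)>0$, and Hollom and Portier \cite{HP} found the value $\beta(\R)=\frac7{32}$. Tomaszewski's conjecture $\tau(\R)=\frac12$ was proved by Keller and Klein \cite{KK}. For a Hilbert space $H$, Veraar \cite[Corollary 3.4]{Ve} obtained
\begin{equation}\label{eq:hilbert}
\min\{\tau(H),\beta(H)\}\geq \frac{2\sqrt3-3}{15}.
\end{equation}
Dvo\v r\'ak and Klein \cite{DK} raised the constant to $0.035$. A Euclidean extension with matrix coefficients is given in \cite{CLT}.

Next to \eqref{eq:hilbert}, Veraar proves a Gaussian analogue. He points out that one half of it, namely $\P(\|G\|\leq (\E\|G\|^2)^{\frac12})\geq\frac12$, holds in every separable Banach space by a theorem of Kwapie\'n \cite{Kw94}. This suggests asking in which Banach spaces either half of \eqref{eq:hilbert} survives, with any positive constant. We have not found this question in the literature.

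It turns out that each half is very restrictive. Our main result, Theorem \ref{thm:main}, states that
\[
\tau(X)>0\ \text{ or }\ \beta(X)>0
\quad\Longrightarrow\quad
\left\{\begin{array}{l}
X\text{ is superreflexive and has type }2,\\
q_X\text{ is an even integer and }X\text{ has cotype }q_X,
\end{array}\right.
\]
where $q_X$ is the infimum of the cotypes of $X$. In particular, if $X$ and $X^*$ each satisfy one of the bounds, then $X$ is isomorphic to a Hilbert space. Every even integer $p\geq 2$ occurs, since both bounds hold in $L_p$ for such $p$.

Two lines of earlier work are close to ours. In lattice complexity, Bennett, Golovnev and Stephens-Davidowitz \cite{BGS} introduced \emph{isolating parallelepipeds}, in which all vertices have the same $\ell_p$-norm except for one, whose norm is larger. Together with Aggarwal \cite{ABGS} they showed that these exist with $2^n$ vertices if and only if $p$ is not an even integer or $n\leq p$. This immediately gives the upper bounds for $\beta(\ell_p)$ stated below. We need a version of their object which does not depend on the norm. Secondly, the conclusions displayed above are known for spaces with a separating polynomial, by the work of Deville \cite{De} and others on very smooth spaces (cf. \cite{HJ}). Here no smoothness is assumed, and those results are not used.

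In Section \ref{sec:poly} we answer the question for the spaces $\ell_p(E)$. In Section \ref{sec:inv} we show that either bound implies a dimension-free invariance principle for the norm. The last section applies this to type and cotype, and also treats superreflexivity and spaces with a symmetric basis.

\section{Polynomial norms}\label{sec:poly}

A polynomial on a Banach space is a finite sum of functions $x\mapsto B(x,\ldots,x)$, where $B$ is a bounded multilinear form or a constant.

\begin{theorem}\label{thm:poly}
Let $p\in[1,\infty)$.
\begin{enumerate}
\item If $\|\cdot\|^p$ is a polynomial on $X$, then $p$ is an even integer and
\[\min\{\tau(X),\beta(X)\}\geq \frac{e^{-2p}}{4p^2}.\]
\item Let $X=\ell_p(E)$, where $E\neq\{0\}$ is a Banach space, and let $n\geq1$ be an integer. If $\max\{\tau(X),\beta(X)\}>2^{-n}$, then $\|\cdot\|^p$ is a polynomial of degree less than $n$ on $E$.
\end{enumerate}
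\end{theorem}

If $\|\cdot\|^p$ is a polynomial on $E$, then it is one on $\ell_p(E)$ as well. So this condition is equivalent to $\tau(\ell_p(E))>0$ and to $\beta(\ell_p(E))>0$. For $p=2$ it says that $E$ is isometrically a Hilbert space. The space $L_p(0,1)$ and the Schatten class $S_p$ contain $\ell_p$ isometrically, and part (1) applies to them for even $p$. This gives the following.

\begin{corollary}\label{cor:Lp}
Let $p\in[1,\infty)$ and let $X$ be $\ell_p$, $L_p(0,1)$ or $S_p$. If $p$ is an even integer, then $\tau(X)$ and $\beta(X)$ lie between $e^{-2p}/(4p^2)$ and $2^{-p}$. Otherwise both are zero.
\end{corollary}

The next two lemmas are used throughout. For $\e\in\{-1,1\}^n$ define $\pi_\e:\R^{n+1}\to\R$ by $\pi_\e(w)=w_0+\sum_{i=1}^n\e_iw_i$. We write $\pi_\e\Lambda$ for the image of a measure $\Lambda$, and $\one=(1,\ldots,1)$.

\begin{lemma}\label{lem:cube}
Let $h>0$ and let $\rho\neq0$ be a finitely supported signed measure on $h\Z$ which annihilates all polynomials of degree less than $n$. Then there are $c>0$ and finitely supported probability measures $\Gamma,\Gamma'$ on $\R$ and $\Lambda,\Lambda'$ on $\R^{n+1}$ such that $\Gamma'-\Gamma=c\rho$ and
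\[
(\pi_\e\Lambda,\pi_\e\Lambda')=
\begin{cases}(\Gamma,\Gamma'),&\e\neq\one,\\ (\Gamma',\Gamma),&\e=\one.\end{cases}
\]
\end{lemma}

\begin{proof}
The Laurent polynomial $\sum_l\rho(\{lh\})z^l$ is divisible by $(1-z)^n$. Hence $\rho$ is a linear combination of the measures $\rho_t=\sum_{l=0}^n(-1)^l\binom nl\delta_{t+lh}$. For $I\subset\{1,\ldots,n\}$ choose $w^I\in\R^{n+1}$ such that
\[\pi_\e(w^I)=t+h\sum_{i\in I}\frac{1+\e_i}2\quad\text{for all }\e.\]
The image of $\sum_I(-1)^{|I|}\delta_{w^I}$ under $\pi_\one$ is $\rho_t$. If $\e_i=-1$ for some $i$, then its image under $\pi_\e$ is zero, because sets which differ only in $i$ cancel. Taking linear combinations, we find a signed measure $\Lambda_0$ with $\pi_\one\Lambda_0=\rho$ and $\pi_\e\Lambda_0=0$ for $\e\neq\one$.

Let $\Lambda_1$ be the sum of the images of $|\Lambda_0|$ under all sign changes of $w_1,\ldots,w_n$. Then $\Lambda_1\geq|\Lambda_0|$, and $\Gamma_1=\pi_\e\Lambda_1$ does not depend on $\e$. Write $\rho=\rho_+-\rho_-$ and identify $\R$ with the $w_0$-axis. The positive measures
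\[
\Lambda=\Lambda_1+\Lambda_0+\rho_-,\quad \Lambda'=\Lambda_1-\Lambda_0+\rho_+,\quad \Gamma=\Gamma_1+\rho_-,\quad\Gamma'=\Gamma_1+\rho_+
\]
satisfy the required relations. It remains to divide them by their common mass.
\end{proof}

\begin{lemma}\label{lem:compare}
Assume that $\max\{\tau(X),\beta(X)\}>2^{-n}$. Let $\xi,\xi'$ be random variables with variance at most $\sigma^2$, and let $S,S':\{-1,1\}^n\to X$ be random affine maps. Suppose that $\|S(\e)\|$ and $\|S'(\e)\|$ have the laws of $\xi$ and $\xi'$ respectively for $\e\neq\one$, and the laws of $\xi'$ and $\xi$ respectively for $\e=\one$. Then
\[|\E\xi-\E\xi'|\leq4^{n+1}\sigma.\]
\end{lemma}

\begin{proof}
Put $A=\E\xi$, $B=\E\xi'$ and $Q=((1-2^{-n})A^2+2^{-n}B^2)^{\frac12}$. Let
\[\Delta=\max_\e\big|\|S(\e)\|-\E\|S(\e)\|\big|,\]
so that $\E\Delta\leq2^n\sigma$. Fix a realization of $S$. The root mean square of $\|S(\e)\|$ over the cube is within $\Delta$ of $Q$. Since $\|x_0+\sum_{i\geq1} r_ix_i\|$ and $\|\sum_{i\geq0}r_ix_i\|$ have the same law, the definitions of $\tau$ and $\beta$ apply to affine maps.

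Let $\tau(X)>2^{-n}$. Then $\|S(\e)\|$ is at most the root mean square for some $\e\neq\one$, and so $A-Q\leq2\Delta$. If $A>B$, then $A-Q=2^{-n}(A^2-B^2)/(A+Q)\geq2^{-n-1}(A-B)$. Taking expectations gives $A-B\leq4^{n+1}\sigma$.

If $\beta(X)>2^{-n}$, we get $Q-A\leq2\Delta$ in the same way. As $Q\geq A+2^{-n}(B-A)$, this gives $B-A\leq4^{n+1}\sigma$. In both cases the other inequality follows by using $S'$ in place of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
(1) Restriction to lines through the origin shows that $p=2k$ is even and that the polynomial has degree $p$. Let $\E\|S\|^2=1$, and put $\xi=\|S\|^2-1$ and $f=\|S\|^p-1$. We may assume that $\xi$ is not identically zero. Since $f$ has degree at most $p$ in the $r_i$, we have $\|f\|_2\leq e^p\|f\|_1$ by \cite[Theorem 9.22]{OD}.

The function $\psi(v)=(1+v)^{1/k}-1$ is increasing and concave, and
\[\psi(|f|)\leq|\xi|\leq p\,\psi(|f|).\]
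Indeed, $\xi=\psi(f)$ if $f\geq0$. If $f=-v$ with $0<v\leq1$, then $v/p\leq\psi(v)\leq v/k\leq|\xi|\leq v$.

Let $c=\E\psi(|f|)/\E|f|$. Since $\psi(v)/v$ is continuous and non-increasing, there is a $v_0>0$ such that $\psi(v)-cv$ is non-negative for $v\leq v_0$ and non-positive for $v\geq v_0$. Hence $\psi(v)^2-c^2v^2\leq2cv_0(\psi(v)-cv)$ for all $v\geq0$. This gives $\|\psi(|f|)\|_2\leq c\|f\|_2$, and therefore
\[\|\xi\|_2\leq pc\|f\|_2\leq pe^pc\|f\|_1\leq pe^p\|\xi\|_1.\]
As $\xi$ is centered, $\P(\xi>0)$ and $\P(\xi<0)$ are at least $\|\xi\|_1^2/(4\|\xi\|_2^2)$ (cf. \cite[Corollary 2.2]{Ve}).

(2) Apply Lemma \ref{lem:cube} to $\rho=\sum_{l=0}^n(-1)^l\binom nl\delta_l$. For $x,y\in E$ let
\[S(\e)=\big(\Lambda(\{w\})^{\frac1p}(x+\pi_\e(w)y)\big)_{w\in\operatorname{supp}\Lambda}\in\ell_p(E),\]
and define $S'$ likewise from $\Lambda'$. Then $\|S(\e)\|^p=\int\|x+ty\|^p\,d(\pi_\e\Lambda)(t)$. Lemma \ref{lem:compare} with $\sigma=0$ yields
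\[\sum_{l=0}^n(-1)^l\binom nl\|x+ly\|^p=0.\]
By the theorem of Fr\'echet, Mazur and Orlicz (cf. \cite[Chapter 1]{HJ}), a continuous function whose $n$-th differences vanish is a polynomial of degree less than $n$.
\end{proof}

\begin{remark}\label{rem:fr}
If $Z$ is finitely representable in $X$, then $\tau(Z)\geq\tau(X)$ and $\beta(Z)\geq\beta(X)$. This is because finitely many strict inequalities between norms and their root mean square persist under embeddings of distortion close to $1$. By the Maurey--Pisier theorem \cite{MP}, every Banach space is finitely representable in a space without finite cotype. Since $\tau(\ell_1)=\beta(\ell_1)=0$, a space with $\tau(X)>0$ or $\beta(X)>0$ has finite cotype.
\end{remark}

\section{An invariance principle}\label{sec:inv}

In this section $d\geq1$ is an integer and we assume that
\begin{equation}\label{eq:H}
\max\{\tau(X),\beta(X)\}>2^{-n},\qquad n=2d+2.
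\end{equation}
Let $s\in[2,\infty)$ be any cotype of $X$, so that $(\sum\|x_j\|^s)^{1/s}\leq C\,\E\|\sum r_jx_j\|$. The letter $C$ denotes constants depending only on $X$, $d$ and $s$.

Write $\prod_{l=1}^d(1-4^lz)=\sum_{i=0}^dc_iz^i$ and let
\[\rho=\sum_{i=0}^dc_i\big(\tfrac12\delta_{2^{-i}}+\tfrac12\delta_{-2^{-i}}-\delta_0\big).\]
The mass and the odd moments of $\rho$ are zero, and $\int t^{2l}d\rho=\sum_ic_i4^{-li}=0$ for $1\leq l\leq d$. Let $c,\Gamma,\Gamma',\Lambda,\Lambda'$ be given by Lemma \ref{lem:cube}, and put
\[R(z)=c\prod_{l=1}^d(1-4^lz),\qquad \kappa=\frac1{4s},\qquad\theta=\frac\kappa{2s}.\]
Below, $(\g_j)$ is a standard Gaussian sequence, independent of all other variables.

\begin{proposition}\label{prop:inv}
Assume \eqref{eq:H}. Let $(a_j)$ and $(a_j')$ be i.i.d. sequences with laws $\Gamma$ and $\Gamma'$. For all $y\in X$ and all $x_1,\ldots,x_M\in X$ of norm at most $b$,
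\[
\Big|\E\Big\|y+\sum_ja_j\g_jx_j\Big\|-\E\Big\|y+\sum_ja'_j\g_jx_j\Big\|\Big|\leq Cb^\kappa\Big(\E\Big\|\sum_j\g_jx_j\Big\|\Big)^{1-\kappa}.
\]
\end{proposition}

Lemma \ref{lem:compare} does not give this directly, since the fluctuations of these norms may be as large as their means. We first split off the few directions that cause large fluctuations. For this we use the usual Gaussian interpolation along a rotation and integration by parts, as in Stein's method.

\begin{lemma}\label{lem:rot}
Let $u:\ell_2^M\to X$ be linear and let $P$ be an orthogonal projection of rank $m\geq1$ in $\ell_2^M$. Let $a_1,\ldots,a_M$ be independent with $|a_j|\leq A$ and $\E a_j^2=1$, and let $a_j=1$ whenever $P_{jj}>m^{-2}$. Put $\eta=(a_j\g_j)_j$, and let $g$ be an independent standard Gaussian vector. Then for all $y\in X$,
\[\big|\E\|y+u\eta\|-\E\|y+uPg+u(I-P)\eta\|\big|\leq C_A\,m^{-\frac12}\,\E\|ug\|.\]
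\end{lemma}

\begin{proof}
By mollification we may replace $\|y+u\,\cdot\|$ by a smooth function $G$ with $|\lb\nabla G,v\rb|\leq\|uv\|$ for all $v$. For $t\in[0,\frac\pi2]$ put $A_t=I-P+(\cos t)P$ and $\Phi=G(A_t\eta+(\sin t)Pg)$. Then
\[\partial_t\Phi=\lb Pg,\nabla_\eta\Phi\rb-\lb P\eta,\nabla_g\Phi\rb.\]
Integrating by parts, first in $g$ and then in the $\g_j$, we get
\[\E\lb P\eta,\nabla_g\Phi\rb=\E\big(\lb\eta,Pg\rb\Phi\big)=\E\sum_ja_j^2(Pg)_j\,\partial_{\eta_j}\Phi.\]
With $\zeta_j=(1-a_j^2)(Pg)_j$ it follows that
\[|\partial_t\E\Phi|=|\E\lb A_t\zeta,\nabla G\rb|\leq\E\|u\zeta\|+\|u\|\,\E|P\zeta|.\]
Given $g$, the $\zeta_j$ are independent and centered. They vanish unless $P_{jj}\leq m^{-2}$, so $|\zeta_j|\leq C_Am^{-1}|Pg|$ and $\E\zeta_j^2\leq C_Am^{-2}$. Symmetrization, the contraction principle and $\E|Pg|\leq m^{\frac12}$ give $\E\|u\zeta\|\leq C_Am^{-\frac12}\E\|ug\|$. Moreover, $\E|P\zeta|^2=\sum_jP_{jj}\E\zeta_j^2\leq C_A/m$ and $\|u\|\leq2\E\|ug\|$. Now integrate over $t$.
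\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inv}]
The measures $\Gamma$ and $\Gamma'$ have the same positive second moment. After a dilation, which only affects $C$, we may assume that it is $1$. Let $ue_j=x_j$ and $N=\E\|\sum_j\g_jx_j\|$. We may take $b=\max_j\|x_j\|>0$, so that $b\leq2N$. Let $m=\lceil(N/b)^{\frac14}\rceil$. Adding zero vectors, we may assume that $M\geq m$.

Choose orthonormal vectors $f_1,\ldots,f_m$ successively, each maximizing $\|uf\|$ among the unit vectors orthogonal to its predecessors. Let $P$ project onto their span, and put $u'=u(I-P)$. By cotype,
\[m^{\frac1s}\|u'\|\leq\Big(\sum_{i=1}^m\|uf_i\|^s\Big)^{\frac1s}\leq C\,\E\Big\|\sum_{i=1}^m\g_iuf_i\Big\|\leq CN.\]
The set $J=\{j:P_{jj}>m^{-2}\}$ has at most $m^3$ elements. Replace $a_j$ and $a_j'$ by $1$ for $j\in J$. This changes each expectation by at most $Cbm^3$. Denote the resulting vectors $(a_j\g_j)$ and $(a_j'\g_j)$ by $\eta$ and $\eta'$.

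Fix $y'\in X$ and let $\xi=\|y'+u'\eta\|$ and $\xi'=\|y'+u'\eta'\|$. Given $(a_j)$, the variance of $\xi$ is at most $C\|u'\|^2$ by the Gaussian Poincar\'e inequality. The conditional mean is a convex $\|u'\|$-Lipschitz function of the bounded independent variables $a_j$. By the convex Poincar\'e inequality \cite[Chapter 3]{BLM}, its variance is also at most $C\|u'\|^2$. Thus $\Var\xi\leq C\|u'\|^2$, and the same holds for $\xi'$.

Let $w^j$ be i.i.d. with law $\Lambda$. Put $\eta(\e)_j=\pi_\e(w^j)\g_j$ for $j\notin J$ and $\eta(\e)_j=\g_j$ for $j\in J$. The map $S(\e)=y'+u'\eta(\e)$ and its analogue for $\Lambda'$ satisfy the assumptions of Lemma \ref{lem:compare}. Hence $|\E\xi-\E\xi'|\leq Cm^{-\frac1s}N$, uniformly in $y'$. Take $y'=y+uPg$, integrate over $g$, and apply Lemma \ref{lem:rot} to $\eta$ and $\eta'$. The total error is at most
\[C\big(bm^3+m^{-\frac12}N+m^{-\frac1s}N\big)\leq Cb^\kappa N^{1-\kappa}.\qedhere\]
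\end{proof}

We will apply this estimate at many scales at once, and for that Poisson sums are convenient. Let $\M$ be the set of finite, finitely supported, symmetric positive measures on $X\setminus\{0\}$. For $\nu\in\M$ let $(\xi_j)$ be the points of a Poisson process with intensity $\nu$, and put
\[Y(\nu)=\sum_j\g_j\xi_j,\qquad N(\nu)=\E\|Y(\nu)\|.\]
Let $D\nu$ be the image of $\nu$ under $x\mapsto x/2$. The vector $Y(\nu+\nu')$ is distributed as the sum of independent copies of $Y(\nu)$ and $Y(\nu')$. Hence $N$ is monotone and subadditive. Also $N(D\nu)=\frac12N(\nu)$ and $N(\nu)\leq\int\|x\|\,d\nu$. Applying cotype to $\lfloor1/t\rfloor$ independent copies of $Y(t\nu)$ gives
\begin{equation}\label{eq:thin}
N(t\nu)\leq Ct^{\frac1s}N(\nu),\qquad0<t\leq1.
\end{equation}
A Poisson process of mass one has exactly one point with probability $1/e$. So \eqref{eq:thin} implies
\begin{equation}\label{eq:mass}
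\nu(X)\leq1+CN(\nu)^s\quad\text{if $\nu$ is carried by the unit sphere.}
\end{equation}

\begin{proposition}\label{prop:multi}
Assume \eqref{eq:H}. Let $\nu\in\M$ be written as a finite sum
\[\nu=\omega+\sum_jR(D)\lambda_j,\]
where $\omega,\lambda_j\in\M-\M$ and $\lambda_j$ is carried by the ball of radius $b_j$. Then
\[N(\nu)\leq N(|\omega|)+C\sum_jb_j^\theta N(|\lambda_j|)^{1-\theta}.\]
\end{proposition}

\begin{proof}
For $\mu\in\M$ let $\Gamma\circ\mu$ be the image of $\Gamma\otimes\mu$ under $(a,x)\mapsto ax$, with the mass at $0$ removed. Since $\mu$ is symmetric, $\Gamma'\circ\mu-\Gamma\circ\mu=R(D)\mu$. By the contraction principle, $N(\Gamma\circ\mu)$ and $N(\Gamma'\circ\mu)$ are at most $CN(\mu)$. If $\mu$ is carried by the ball of radius $b$, then for every $\alpha\in\M$,
\begin{equation}\label{eq:step}
|N(\alpha+\Gamma'\circ\mu)-N(\alpha+\Gamma\circ\mu)|\leq C\min\{N(\mu),\,b^\kappa N(\mu)^{1-\kappa}\}.
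\end{equation}
The first bound follows from monotonicity and subadditivity. For the second, condition on $Y(\alpha)$ and on the points of the process with intensity $\mu$, and use Proposition \ref{prop:inv} and Jensen's inequality.

Splitting each $\lambda_j$ into two parts, we may assume that $\lambda_j=\pm\mu_j$ with $0\neq\mu_j\in\M$. Put
\[N_j=N(\mu_j),\qquad L_j=\lceil(N_j/b_j)^{\kappa/2}\rceil,\qquad\chi=\sum_j\frac1{L_j}(\Gamma\circ\mu_j+\Gamma'\circ\mu_j).\]
For integers $0\leq l_j\leq L_j$ consider the measures
\[\alpha_l=\omega_++2\chi+\sum_j\frac{l_j}{L_j}R(D)\lambda_j.\]
Then $\alpha_0=\omega_++2\chi$ and $\alpha_L=\nu+\omega_-+2\chi$. Go from $0$ to $L$ by raising one $l_j$ by one at a time, in increasing order of the new values $l_j/L_j$. At each stage there is a $t\in[0,1]$ with $|l_j-tL_j|\leq1$ for all $j$. Consequently,
\[\alpha_l\geq(1-t)\alpha_0+t\alpha_L-\chi\geq\chi.\]
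So every step is covered by \eqref{eq:step}, with $\mu=\mu_j/L_j$. Estimating $N(\chi)$ by \eqref{eq:thin}, we obtain
\[
N(\nu)\leq N(\alpha_L)\leq N(\omega_+)+C\sum_j\Big(L_j^{-\frac1s}N_j+L_j\min\{N_j,b_j^\kappa N_j^{1-\kappa}\}\Big).
\]
If $N_j\leq b_j$, then $L_j=1$ and the $j$-th term is $2N_j\leq2b_j^\theta N_j^{1-\theta}$. If $N_j>b_j$, then by the choice of $L_j$ it is at most $3b_j^\theta N_j^{1-\theta}$.
\end{proof}

\section{Applications}

We now come to the main result. Recall that $q_X$ is the infimum of all $s\geq2$ such that $X$ has cotype $s$.

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space with $\tau(X)>0$ or $\beta(X)>0$. Then
\begin{enumerate}
\item $X$ has type $2$;
\item $q_X$ is an even integer and $X$ has cotype $q_X$;
\item if $q_X>2$, then $\max\{\tau(X),\beta(X)\}\leq2^{-q_X}$;
\item $X$ is superreflexive.
\end{enumerate}
\end{theorem}

By Corollary \ref{cor:Lp}, exponential decay in (3) is the correct behaviour. Properties (1), (2) and (4) are isomorphic invariants. Thus, if $p$ is not an even integer, both bounds fail for \emph{every} equivalent norm on $\ell_p$, $L_p(0,1)$ or $S_p$.

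A space of type $2$ and cotype $2$ is isomorphic to a Hilbert space \cite{Kw72}, and $X$ has cotype $2$ if $X^*$ has type $2$. We therefore get a converse to \eqref{eq:hilbert}.

\begin{corollary}
Let $\tau(X)>0$ or $\beta(X)>0$. If $q_X<4$, or if one of $\tau(X^*)$ and $\beta(X^*)$ is positive, then $X$ is isomorphic to a Hilbert space.
\end{corollary}

The decompositions needed in Proposition \ref{prop:multi} come from division by $R$.

\begin{lemma}\label{lem:div}
Let $k\in\{0,\ldots,d\}$. There are real numbers $(g_m)_{m\in\Z}$ with $|g_m|\leq C\min\{4^{km},4^{(k+1)m}\}$ such that for all integers $h,i\geq0$,
\begin{equation}\label{eq:div}
1=R(z)\sum_{-h\leq m<i}g_mz^m+z^{-h}U_h(z)+z^iV_i(z).
\end{equation}
Here $U_h$ and $V_i$ are polynomials of degree less than $d$, with coefficients bounded by $C4^{-(k+1)h}$ and $C4^{ki}$ respectively. If $k=d$ then $U_h=0$, and if $k=0$ then $V_i=0$.
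\end{lemma}

\begin{proof}
The function $1/R$ is a linear combination of the $(1-4^lz)^{-1}$, $1\leq l\leq d$. Expand these as $\sum_{m\geq0}4^{lm}z^m$ for $l\leq k$, and as $-\sum_{m<0}4^{lm}z^m$ for $l>k$. The resulting series $\sum_mg_mz^m$ satisfies the stated bounds, and its product with $R$ is $1$. Define
\[z^{-h}U_h=R\sum_{m<-h}g_mz^m,\qquad z^iV_i=R\sum_{m\geq i}g_mz^m.\]
In the first product, the coefficient of $z^j$ vanishes for $j\geq d-h$. For $j<-h$ it agrees with that of the full product, so it vanishes too. In the same way the second product contains only powers $i\leq j<i+d$. The remaining claims can be read off from the $g_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (1)--(3)]
Choose any $d$ such that \eqref{eq:H} holds. Call $\nu\in\M$ \emph{dyadic} if it is a finite sum $\sum_{i\geq0}D^i\nu_i$, with each $\nu_i\in\M$ carried by the unit sphere. We prove two claims for dyadic $\nu$:
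\begin{align}
\int\|x\|^2d\nu\leq1\ &\Longrightarrow\ N(\nu)\leq C,\label{eq:type}\\
N(\nu)\leq1\ &\Longrightarrow\ \int\|x\|^{2k}d\nu\leq C.\label{eq:cotype}
\end{align}
In \eqref{eq:cotype} we assume that $1\leq k\leq d$, and that $k=d$ or $s<2k+2$.

These claims give type $2$ and cotype $2k$. Indeed, by the contraction principle it suffices to consider vectors $x_j$ whose norms are powers of $2$. For $\nu=\frac12\sum_j(\delta_{x_j}+\delta_{-x_j})$, the vector $Y(\nu)$ has the law of $\sum_jP_j^{1/2}\g_jx_j$, where the $P_j$ are independent Poisson variables of mean one. In a space of cotype $s$, i.i.d. symmetric variables $\zeta_j$ satisfy
\begin{equation}\label{eq:MP}
\|\zeta_1\|_1\,\E\Big\|\sum_jr_jx_j\Big\|\leq\E\Big\|\sum_j\zeta_jx_j\Big\|\leq C\|\zeta_1\|_{2s}\,\E\Big\|\sum_jr_jx_j\Big\|
\end{equation}
(see \cite[Lemma 4.5 and Proposition 9.14]{LT}). So $N(\nu)$ is comparable to $\E\|\sum_jr_jx_j\|$, which is at least $\max_j\|x_j\|$. Both inequalities now follow by scaling.

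The case $k=d$ shows that $X$ has cotype $2d$. Next take $k=\lfloor q_X/2\rfloor\leq d$ and a cotype $s<2k+2$. Then $X$ has cotype $2k\leq q_X$, which proves (2). If (3) failed, then \eqref{eq:H} would hold with $2d=q_X-2$, and $X$ would have cotype $q_X-2$, which is impossible.

To prove \eqref{eq:type}, put $\mu_j=\sum_{i\geq j}4^{j-i}D^j\nu_i$ and $K=\max_{j\geq0}N(\mu_j)$. Then $N(\mu_0)\leq\int\|x\|^2d\nu\leq1$. Lemma \ref{lem:div} with $k=0$ gives
\[z^i=U_i(z)+R(z)\sum_{0\leq j<i}g_{j-i}z^j.\]
Substitute $D$ for $z$, apply this to $\nu_i$ and sum over $i$. We get $\nu=\omega+\sum_{j\geq0}R(D)\lambda_j$, where $|\omega|\leq C\sum_{l=0}^{d-1}D^l\mu_0$ and $|\lambda_j|\leq C\mu_j$. By Proposition \ref{prop:multi} with $b_j=2^{-j}$,
\[N(\nu)\leq C+CK^{1-\theta}.\]
The same bound holds with any $\mu_j$ in place of $\nu$, because the measures associated with $\mu_j$ are dominated by those associated with $\nu$. Thus $K\leq C+CK^{1-\theta}$. It follows that $K\leq C$ and $N(\nu)\leq C$.

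To prove \eqref{eq:cotype}, put instead $\mu_j=\sum_{i\geq j}4^{k(j-i)}D^j\nu_i$, and again $K=\max_{j\geq0}N(\mu_j)$. Fix $j,h\geq0$. Apply \eqref{eq:div}, with $i-j$ in place of $i$, to $4^{k(j-i)}D^j\nu_i$ and sum over $i\geq j$. This gives $\mu_j=\omega+\sum_{m\geq-h}R(D)\lambda_m$, where
\begin{align*}
\omega&=D^{-h}U_h(D)\mu_j+\sum_{i\geq j}4^{k(j-i)}V_{i-j}(D)D^i\nu_i,\\
\lambda_m&=g_m\sum_{i\geq j,\ i>j+m}4^{k(j-i)}D^{j+m}\nu_i.
\end{align*}
The measure $\lambda_m$ is carried by the ball of radius $2^{-m}$. We have $|\lambda_m|\leq C\mu_{j+m}$ for $m\geq0$ and $|\lambda_m|\leq CD^m\mu_j$ for $m<0$, so $N(|\lambda_m|)\leq C2^hK$. The second part of $\omega$ is dominated by $C\sum_{l=0}^{d-1}D^l\nu$, and so contributes at most $C$ to $N(|\omega|)$. If $k=d$, the first part is zero and we take $h=0$. Otherwise, by \eqref{eq:thin}, it contributes at most
\begin{equation}\label{eq:top}
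C2^hN(4^{-(k+1)h}\mu_j)\leq C2^{h(1-\frac{2k+2}s)}K.
\end{equation}
Since $s<2k+2$, we can fix $h$, independently of $\nu$ and $j$, such that this is at most $K/2$. Proposition \ref{prop:multi} now gives $K\leq K/2+C+CK^{1-\theta}$, so $K\leq C$. Finally, $\mu_0$ is carried by the unit sphere and has mass $\int\|x\|^{2k}d\nu$. Hence \eqref{eq:cotype} follows from \eqref{eq:mass}.
\end{proof}

For part (4) we return to Lemmas \ref{lem:cube} and \ref{lem:compare}.

\begin{proof}[Proof of Theorem \ref{thm:main} (4)]
Assume \eqref{eq:H}, and suppose that $X$ is not superreflexive. By a theorem of Brunel and Sucheston \cite{BS1,BS2}, some space $Z$ with an equal signs additive basis is finitely representable in $X$. For such a basis, the norm of a finite coefficient sequence has three properties. It is unchanged by inserting zeros. It does not increase when two adjacent coefficients are replaced by their sum. It is unchanged by this replacement if the two coefficients have the same sign. The space $Z$ has cotype $s$, and it satisfies \eqref{eq:H} by Remark \ref{rem:fr}.

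A \emph{block} is a triple of real numbers with sum zero. For a finite list of blocks, let $F$ be the norm in $Z$ of their concatenation. Deleting a block does not increase $F$, so the blocks of a list form a $2$-unconditional sequence. For a finitely supported positive measure $A$ on blocks, list the points of a Poisson process with intensity $A$ in random order and put $H(A)=\E F$. Then $H$ is monotone and subadditive.

Let $b$ bound the norms of the blocks, and let $F_j$ be the value of $F$ after deleting the $j$-th block. Then $0\leq F-F_j\leq b$, and a norming functional shows that $\sum_j(F-F_j)\leq F$. This is the self-bounding property (cf. \cite[Chapter 3]{BLM}). The Poincar\'e inequality for Poisson processes and the Mecke formula \cite{LP} give
\begin{equation}\label{eq:self}
\Var F\leq\E\sum_j(F-F_j)^2\leq bH(A).
\end{equation}

Consider the affine families of blocks
\[v(a)=(a,1,-1-a),\qquad v'(a)=(0,1+a,-1-a).\]
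For $a\geq0$, replacing $v(a)$ by $v'(a)$ in a list does not change $F$. On the other hand $v'(-1)=0$, whereas $v_0:=v(-1)=(-1,1,0)$. For this proof only, let $c,\Gamma,\Gamma',\Lambda,\Lambda'$ be given by Lemma \ref{lem:cube} for $\rho=\sum_{l=0}^n(-1)^l\binom nl\delta_{l-1}$. Using image measures, put
\[A_l=v\Gamma+v'\Gamma'+lc\,\delta_{v_0},\qquad A'_l=v\Gamma'+v'\Gamma+lc\,\delta_{v_0}.\]
Then $A_l'-A_l=c(v\rho-v'\rho)$, and so $H(tA_l')=H(tA_{l+1})$ for all $t>0$.

Now form a randomly ordered list from three independent Poisson processes. It contains the blocks $v(\pi_\e w)$, where $w$ has intensity $t\Lambda$, the blocks $v'(\pi_\e w')$, where $w'$ has intensity $t\Lambda'$, and copies of $v_0$ with intensity $tlc$. The concatenation is affine in $\e$. The list has intensity $tA_l$ for $\e\neq\one$, and $tA_l'$ for $\e=\one$. Exchanging $\Lambda$ and $\Lambda'$ exchanges these two intensities. By Lemma \ref{lem:compare} and \eqref{eq:self},
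\[H(tA_{l+1})-H(tA_l)\leq CH(tA_{l+1})^{\frac12}.\]

Let $\phi(t)=H(tc\,\delta_{v_0})$. Every block is a linear combination of $(-1,1,0)$ and $(0,-1,1)$, so unconditionality gives $H(tA_0)\leq C\phi(t)$. Hence $H(tA_l)\leq(C+l)\phi(t)$. Summing over $l<L$, we get
\[\phi(Lt)\leq H(tA_L)\leq C\phi(t)+C_L\phi(t)^{\frac12},\]
with $C$ independent of $L$. But cotype and unconditionality give $\phi(Lt)\geq C^{-1}L^{\frac1s}\phi(t)$, and in particular $\phi(t)\to\infty$. Fixing a large $L$ and letting $t\to\infty$ yields a contradiction.
\end{proof}

For spaces with a symmetric basis, the isomorphic question has a complete answer.

\begin{theorem}\label{thm:sym}
If $\tau(X)>0$ or $\beta(X)>0$, then every normalized symmetric basic sequence in $X$ is equivalent to the unit vector basis of $\ell_{2k}$ for some integer $k\geq1$. Consequently, a space with a symmetric basis has an equivalent norm with $\tau>0$ if and only if it is isomorphic to some $\ell_{2k}$. The same holds for $\beta$.
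\end{theorem}

This goes beyond Theorem \ref{thm:main}. For example, the Orlicz sequence space whose Orlicz function equals $t^4|\log t|$ near $0$ is superreflexive, of type $2$ and of cotype $4$. Yet both bounds fail for all of its equivalent norms.

\begin{proof}
In view of Corollary \ref{cor:Lp}, only the first assertion needs proof. Assume \eqref{eq:H}. We have seen that we may take $s=2d$. Let $(e_j)$ be the sequence; constants may now depend on it. Let $\nu^M$ be the uniform probability measure on $\{\pm e_1,\ldots,\pm e_M\}$. For a Laurent polynomial $a$ with non-negative coefficients put
\[N_*(a)=\limsup_{M\to\infty}N(a(D)\nu^M).\]
Monotonicity, subadditivity, scaling, \eqref{eq:thin}, \eqref{eq:mass} and Proposition \ref{prop:multi} carry over to $N_*$. Let $\phi(t)$ be the value of $N_*$ at the constant polynomial $t$. Then $\phi(t)$ is comparable to $t$ for $t\leq1$.

If $a=\sum_jz^{i_j}$, then $N_*(a)$ is comparable to $\|\sum_j2^{-i_j}e_j\|$. Indeed, as $M\to\infty$, the Poisson points use distinct basis vectors with probability tending to one. So $N_*(a)$ is comparable to
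\[\E\Big\|\sum_{l\geq1}\sum_j1_{\{P_j\geq l\}}\g_{jl}2^{-i_j}e_{jl}\Big\|,\]
where the $e_{jl}$ are distinct basis vectors and the $P_j$ are as before. Apply \eqref{eq:MP} to each inner sum. The term $l=1$ gives the lower bound, and $\sum_l\P(P_1\geq l)^{1/(2s)}<\infty$ gives the upper bound.

Call an integer $k\geq1$ \emph{admissible} if $N_*$ is bounded on the set of polynomials $a$ with non-negative coefficients and $a(4^{-k})\leq1$. By \eqref{eq:type}, $k=1$ is admissible. If $k$ is admissible, then the choice $a=4^{ki}z^i$ shows that $\phi(4^{ki})\leq C2^i$, and so $k\leq d$ by \eqref{eq:mass}. Let $k$ be the largest admissible integer. We claim that
\begin{equation}\label{eq:fund}
\liminf_{I\to\infty}2^{-I}\phi(4^{kI})>0.
\end{equation}

Suppose not. For $B\geq1$ let $K_B$ be the supremum of $N_*(a)$ over all polynomials $a=\sum_ia_iz^i$ with $a_i\geq0$, $a(4^{-k-1})\leq1$ and $a(4^{-k})\leq B$. It is finite since $k$ is admissible. Take such an $a$ and an integer $I>\deg a$. Multiply \eqref{eq:div}, with $(i,I-i)$ in place of $(h,i)$, by $a_iz^i$ and sum over $i$. This gives
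\[a=U+z^IV+R\sum_{0\leq j<I}t_jz^j,\qquad|t_j|\leq C\min\{4^{(k+1)j},B4^{kj}\}.\]
Here $U$ and $V$ have degree less than $d$, and their coefficients are bounded by $C$ and $CB4^{kI}$ respectively. Since $N_*(|t_j|z^j)\leq CK_B$, Proposition \ref{prop:multi} yields
\[N_*(a)\leq C+CB2^{-I}\phi(4^{kI})+CK_B^{1-\theta}.\]
Letting $I\to\infty$ along a suitable subsequence, we get $K_B\leq C+CK_B^{1-\theta}$. So $K_B$ is bounded independently of $B$, and $k+1$ is admissible. This contradiction proves \eqref{eq:fund}.

It follows that $\phi(t)$ is comparable to $\min\{t,t^{1/(2k)}\}$. Hence, on monomials, $N_*$ satisfies \eqref{eq:thin} with $2k$ in place of $s$. Repeat the proof of \eqref{eq:cotype} for $N_*$. The $\mu_j$ are now monomials, so \eqref{eq:top} holds with $2k$ in place of $s$. That was the only place where $s<2k+2$ was needed. We conclude that $N_*(a)\leq1$ implies $a(4^{-k})\leq C$ for polynomials $a$ with non-negative coefficients.

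For $a=\sum_jz^{i_j}$ we have $a(4^{-k})=\sum_j(2^{-i_j})^{2k}$. By scaling and unconditionality, the last implication is a lower $\ell_{2k}$-estimate for $(e_j)$, and the admissibility of $k$ is the matching upper estimate.
\end{proof}

\begin{remark}
We do not have an isomorphic characterization for general spaces. In view of Theorems \ref{thm:poly} and \ref{thm:sym}, one may ask whether $\tau(X)>0$ or $\beta(X)>0$ always implies that $X$ has a separating polynomial, that is, a polynomial which vanishes at $0$ and is at least $1$ on the unit sphere.
\end{remark}

\end{document}
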